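\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{property}[theorem]{Property}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{Limits on analytical solutions to the maximum--likelihood fit of low--count Poisson data to a linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonamente and Spence reduced the fit of a straight line to Poisson data to a single equation, which they solve numerically. This paper asks for which individual data sets that step can be replaced by a formula in radicals. The counts and their positions are held fixed, the formula may be tailored to them, and its only variable is the centroid of the observed range.

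For $n\geq 6$ occupied bins with equal counts, such a formula exists if and only if the positions are, up to shift and scale, the tangents of $n$ angles spaced by $\pi/n$. On a uniform grid this can happen for six bins, and never for seven or more. Outside of this family, every data set with a formula has at least $n^{6/5}/2000$ counts in total, however they are distributed. There is also no formula if the counts 1 and 2 each occur in more than $1+3\log_2(n-1)$ bins. These results hold for every data set that meets the stated conditions, with no assumption of genericity.
\end{abstract}

\noindent\textbf{Keywords:} Maximum--likelihood methods; Cash statistic; Poisson regression; Solvability by radicals; Monodromy

\section{Introduction}

Counting data are commonly fit by minimizing the Cash statistic \cite{cash}, which remains valid when most bins hold zero, one or two counts. The price is the loss of the familiar least--squares formulas, even for a straight line. Bonamente and Spence \cite{BS} showed that the two likelihood equations of the linear model can be uncoupled. The normalization is explicit, and the slope parameter is a zero of a rational function $F(a)$ that is located numerically. Their method, developed further in \cite{B23}, is therefore semi--analytical, and it is natural to ask when it can be made fully analytical.

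One negative answer is immediate. If the counts in the $n$ occupied bins are treated as free variables, the likelihood equation becomes the general equation of degree $n-1$ (Section~\ref{sec:methods}). For $n\geq6$ it has no solution in radicals. This is also the setting of earlier algebraic work on likelihood equations, which counts their solutions for generic data \cite{varchenko,CHKS} and describes their discriminant as the counts vary \cite{KKT}.

Such a generic statement does not decide any particular data set. It says especially little about low--count data, whose counts are far from generic: in an unbinned list of events they are all equal to one. It leaves open that these data have formulas of their own, and in fact some of them do, with any number of counts.

This paper fixes both the counts and their positions. The likelihood equation then depends on one further number, the centroid $c$ of the observed range, which accounts for all empty bins and gaps. A data set is called \emph{analytically solvable} if a solution can be written in radicals as a function of $c$, using arbitrary constants. It is called a \emph{tangent data set} if its counts are equal and its positions are $\alpha+\beta\tan(\theta_0+\pi j/n)$, $j=1,\dots,n$. Tangent data sets are analytically solvable. For all other data sets with $n\geq 6$ the following is proven.
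\begin{enumerate}
\item If the counts are equal, the data set is not analytically solvable. If also $n\geq33$, the fit cannot be reduced to any sequence of equations of degree less than $n-1$ (Theorem~\ref{thm:equal}).
\item For arbitrary counts, analytical solvability requires a total of $M\geq n^{6/5}/2000$ counts. This asymptotic bound follows from two explicit conditions that apply to data of ordinary size (Theorem~\ref{thm:main}).
\end{enumerate}

The proofs use the fact that the occupied bins are the fixed points of a rational function, whose derivatives at those points are set by the counts. Rational functions that can be inverted in radicals were studied by Ritt \cite{ritt}, and Section~\ref{sec:properties} adapts his arguments; see \cite{NW} for the corresponding theory of Blaschke products. The new step is to show that, tangent data aside, such a function cannot have the fixed--point derivatives that low counts impose. One of the tools is the $p$--adic form of Fatou's theorem on attracting fixed points, due to Benedetto, Ingram, Jones and Levy \cite{BIJL}.

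Section~\ref{sec:methods} sets up the likelihood equation, and Section~\ref{sec:properties} derives the properties of the associated rational function. Section~\ref{sec:equal} treats equal counts and Section~\ref{sec:unequal} arbitrary counts. Section~\ref{sec:discussion} discusses the scope of the results.

\section{Methods for the analysis of the likelihood equation}
\label{sec:methods}

\subsection{Data model and the equation for the intercept}

A \emph{data set} consists of $n\geq3$ distinct real positions $x_i$, the centers of the occupied bins, with integer counts $y_i\geq1$. Throughout,
\[ M=\sum_{i=1}^n y_i,\qquad d=n-1. \]
For the model $\lambda(1+a(x-x_A))$ on a range of length $R$ that starts at $x_A$, the equation derived in \cite{BS} is
\begin{equation}
F(a)=1+\frac R2\left(a-\frac{M}{g(a)}\right)=0,\qquad
g(a)=\sum_{i=1}^n \frac{y_i(x_i-x_A)}{1+a(x_i-x_A)}.
\label{eq:F}
\end{equation}
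When there are gaps, $R$ is replaced by a modified length $R_m$. The number $c=x_A+R/2$, or $c=x_A+R_m/2$, is the centroid of the observed part of the range.

It is convenient to solve for the point $z=x_A-1/a$ where the line crosses zero. Define
\begin{equation}
S(z)=\sum_{i=1}^n\frac{y_i}{z-x_i},\qquad h(z)=z-\frac{M}{S(z)}.
\label{eq:h}
\end{equation}
Then $g(a)=(z-x_A)\big((z-x_A)S(z)-M\big)$, and for all but finitely many $c$ Equation~\ref{eq:F} is equivalent to
\begin{equation}
h(z)=c.
\label{eq:hc}
\end{equation}
Fitting a data set over all possible ranges therefore amounts to inverting $h$.

The value $h(\infty)$ is the mean position $\bar x=\sum y_ix_i/M$. For $c$ near $\bar x$ one solution is near $z=\infty$, and it gives an almost flat line that is positive over the whole range. Thus there is always an interval of $c$ on which a branch of $h^{-1}$ is the acceptable solution in the sense of \cite{BS}.

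Equation~\ref{eq:hc} can also be written as $\sum y_i(x_i-c)/(z-x_i)=0$. If $c$ is not one of the $x_i$ and the $y_i$ are free variables, the numerator runs through all polynomials of degree at most $n-1$. This gives the generic statement mentioned in the Introduction.

\subsection{Analytical solutions}

\begin{definition}[Analytically solvable data]
A data set is \emph{analytically solvable} if, on some interval of $c$, a solution of Equation~\ref{eq:hc} is obtained from $c$ and complex constants by finitely many arithmetic operations and extractions of roots. The formula and the constants may depend on the data set in any way.
\end{definition}

The \emph{group} of a rational function $\varphi$ is the Galois group of the irreducible equation $\varphi(z)=c$ over $\C(c)$. It is the group of permutations of the solutions obtained by moving $c$ along closed paths, and it is generated by loops around the critical values. By Galois theory, a data set is analytically solvable if and only if the group $G$ of $h$ is solvable. Allowing exponentials, logarithms and indefinite integrals in the formula does not change this criterion \cite{khovanskii}.

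By L\"uroth's theorem, the group of $\varphi$ is primitive exactly when $\varphi$ is \emph{indecomposable}, i.e., not a composition of two rational functions of degree at least two. The \emph{ramification} of $\varphi$ over a value $\sigma$ is $\deg\varphi$ minus the number of distinct preimages of $\sigma$. These numbers sum to $2\deg\varphi-2$. The function is \emph{totally ramified} over $\sigma$ if there is only one preimage.

\section{Properties of the function $h(z)$}
\label{sec:properties}

\begin{property}[Degree and fixed points]
\label{prop:fixed}
Let $P=\prod(z-x_i)$, $B=PS$ and $A=zB-MP$. Then $h=A/B$, the polynomials $A$ and $B$ have no common zero, and $\deg A\leq\deg B=d$. Thus $h$ has degree $d$. Expanding Equation~\ref{eq:h} near $x_i$ gives
\begin{equation}
h(x_i)=x_i,\qquad h'(x_i)=1-\frac{M}{y_i}.
\label{eq:mult}
\end{equation}
For equal counts, all of these derivatives are equal to $-d$.
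\end{property}

\begin{property}[Real fibers]
\label{prop:real}
For $\im z>0$, the Cauchy--Schwarz inequality gives
\[ \im\frac{M}{S(z)}=\im z\cdot\frac{M\sum y_i|z-x_i|^{-2}}{|S(z)|^2}>\im z . \]
Therefore $h$ exchanges the upper and lower half--planes. In particular it is \emph{real--fibered}: it has real coefficients, and only points of the circle $\mathbb{R}\cup\{\infty\}$ are mapped to that circle.

A real--fibered function of degree $e$ has no critical point on the circle, since real values would also be taken at nearby non--real points. Hence its critical values are non--real. By symmetry, the ramification over each half--plane totals $e-1$, and the preimage of a half--plane is a half--plane. The circle covers itself $e$ times, so the group contains an $e$--cycle.
\end{property}

\begin{lemma}[Factors of $h$ for solvable data]
\label{lem:factors}
If $G$ is solvable, then $h=\varphi_k\circ\dots\circ\varphi_1$, where each factor is real--fibered, indecomposable, and of one of the following types:
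\begin{itemize}
\item[(A)] degree $2$, $3$ or $4$;
\item[(B)] prime degree $e\geq5$, with a cyclic group of order $e$ and two critical values, over which it is totally ramified;
\item[(C)] prime degree $e\geq5$, with a dihedral group of order $2e$ and four critical values, each having one simple and $(e-1)/2$ double preimages.
\end{itemize}
Moreover, $h$ has at most $3\log_2d$ critical values, and one of them has at most $3d/4$ distinct preimages.
\end{lemma}

\begin{proof}
Suppose $h=\psi\circ\varphi$. Since $G$ contains a $d$--cycle, it has at most one system of blocks of each size. Hence the field $\C(\varphi)$ is preserved by conjugation of coefficients, and the conjugate of $\varphi$ is a M\"obius function of $\varphi$. Normalize $\varphi$ to take the values $0,1,\infty$ at three real points. Then $\varphi$ has real coefficients, and so does $\psi$. Both are real--fibered because $h$ is. Repeating this step gives indecomposable real--fibered factors, whose groups are subquotients of $G$ and thus solvable.

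A primitive solvable group of degree $e$ is a group of affine maps of $\F_p^m$, with $e=p^m$. An $e$--cycle is then represented by a matrix $I+J$ of size $m+1$, with $J$ nilpotent and $J^{p^{m-1}}\neq0$. So $p^{m-1}\leq m$, and $e$ is prime or $e=4$.

Let $e\geq5$ be prime. A loop around a critical value acts either as a translation, with ramification $e-1$, or with one fixed point and cycles of a common length $l\geq2$, with ramification $(e-1)(1-1/l)$. The total over a half--plane is $e-1$. Each half--plane therefore carries either one translation or two elements with $l=2$, which gives types (B) and (C).

Factors of degree $2$, $3$, $4$ have at most $2$, $4$, $6$ critical values, and the others at most $4$. In each case this is at most $3\log_2e$, and these bounds add under composition. Finally, $\varphi_k$ has a critical value with at most $\frac34\deg\varphi_k$ preimages, and this value has at most $3d/4$ preimages under $h$.
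\end{proof}

\section{Data with equal counts}
\label{sec:equal}

\subsection{A family with an analytical solution}

\begin{definition}[Tangent data set]
A data set is a \emph{tangent data set} if its counts are equal and, for some real $\alpha$, $\theta_0$ and $\beta>0$, its positions are $\alpha+\beta\tan(\theta_0+\pi j/n)$, $j=1,\dots,n$.
\end{definition}

Set $\zeta=\alpha+i\beta$ and $w=(z-\zeta)/(z-\bar\zeta)$. The point $z=\alpha+\beta\tan\theta$ corresponds to $w=-e^{2i\theta}$. The positions of a tangent data set are thus the vertices of a regular polygon $w^n=\eta$, with $|\eta|=1$.

\begin{lemma}[Total ramification]
\label{lem:tangent}
Every tangent data set is analytically solvable. Conversely, if $h$ is totally ramified over some value and three bins have the same count, then the data set is a tangent data set.
\end{lemma}

\begin{proof}
For tangent data, $P$ is proportional to $(z-\zeta)^n-\eta(z-\bar\zeta)^n$, and $h=z-nP/P'$. Substitution gives
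\begin{equation}
\frac{h(z)-\zeta}{h(z)-\bar\zeta}=\eta\left(\frac{z-\bar\zeta}{z-\zeta}\right)^{d},
\label{eq:power}
\end{equation}
so that Equation~\ref{eq:hc} is solved with one $d$--th root.

Conversely, let $\zeta$ be the only preimage of $\sigma$. Both are non--real, and $\bar\zeta$ is the only preimage of $\bar\sigma$. Then $(h-\sigma)/(h-\bar\sigma)$ is a multiple of $w^d$, and logarithmic differentiation gives
\[ h'(z)=K\,\frac{(h(z)-\sigma)(h(z)-\bar\sigma)}{(z-\zeta)(z-\bar\zeta)} \]
for a constant $K$. At a fixed point $x$, the right--hand side is a ratio of two quadratics in $x$. If it takes one value three times, it is constant. Then all counts are equal and $\{\sigma,\bar\sigma\}=\{\zeta,\bar\zeta\}$. Since $h$ exchanges the half--planes, $\sigma=\bar\zeta$. Thus $h$ has the form of Equation~\ref{eq:power}, and its fixed points are the solutions of $w^n=\eta$.
\end{proof}

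In real form, the $n-1$ solutions for a tangent data set are
\begin{equation}
z=\alpha+\beta\tan\frac{n\theta_0-\arctan\big((c-\alpha)/\beta\big)+\pi l}{n-1},\qquad l=1,\dots,n-1.
\label{eq:explicit}
\end{equation}

\subsection{Classification of the solvable data}

For equal counts, $h$ is the map defined by the gradient of a binary form, a construction that appears in \cite{DM}. The next lemma uses the resulting fact that $h$ comes from a vector field with zero divergence.

\begin{lemma}[Indecomposability]
\label{lem:indec}
If the counts are equal and the data set is not a tangent data set, then $h$ is indecomposable.
\end{lemma}

\begin{proof}
Represent $h$ by the map $H:\C^2\to\C^2$ whose components are $A$ and $B$, made homogeneous of degree $d$. By Euler's identity, its Jacobian matrix satisfies
\[ \tr DH(x_i,1)=A'(x_i)+d\,B(x_i)-x_iB'(x_i)=B(x_i)\big(h'(x_i)+d\big)=0 \]
at each of the $d+1$ positions. Since $\tr DH$ has degree $d-1$, it vanishes identically.

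Suppose that $h$ is decomposable. Then $H=V\circ U$, where $U$ and $V$ are homogeneous of degrees $b,b'\geq2$ and vanish only at the origin. The polynomial
\[ \Phi(u,v)=\tr\big(DV(v)\,DU(u)\big) \]
has degree $b-1$ in $u$, and it vanishes whenever $v$ is proportional to $U(u)$. For a general $v$ this happens for $b$ distinct directions $u$. Therefore $\Phi$ vanishes identically.

Let $\mathcal U$ and $\mathcal V$ be the linear spans of the matrices $DU(u)$ and $DV(v)$. They are orthogonal for the trace pairing, so $\dim\mathcal U+\dim\mathcal V\leq4$. Neither has dimension one. In fact, if $DU(u)=r(u)U_0$ with a constant matrix $U_0$, then $b\,U(u)=r(u)U_0u$ vanishes at the zeros of the non--constant form $r$; the same applies to $V$. Hence $\dim\mathcal U=2$.

The space $\mathcal U$ contains invertible matrices, so it contains at most two non--zero singular matrices up to scale. At a critical point $u$, the image of $DU(u)$ is the line through $U(u)$. The rational function represented by $U$ therefore has at most two critical values. Its total ramification is $2b-2$, so it is totally ramified over two values.

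Choose linear coordinates in which $U(u)=(u_1^b,u_2^b)$, using the same coordinates on the source and target of $H$. Then $\mathcal U$ consists of the diagonal matrices, and $DV$ has zero diagonal. It follows that $H(u)=(K_1u_2^{d},K_2u_1^{d})$. Thus $h$ is totally ramified, in contradiction with Lemma~\ref{lem:tangent}.
\end{proof}

\begin{lemma}[Exclusion of the dihedral type]
\label{lem:dihedral}
If the counts are equal, then $h$ is not itself of type (C).
\end{lemma}

\begin{proof}
Otherwise, let $\tilde q$ be the monic quartic whose zeros are the critical values, and $q$ the one whose zeros are their simple preimages. The poles of $h$ are simple, so $\tilde q(h)/(q\,h'^2)$ has no finite zeros or poles and is a constant $K$. At the $n\geq6$ fixed points this gives $\tilde q(x_i)=Kd^2q(x_i)$. Hence $\tilde q=q$ and $Kd^2=1$, that is,
\[ \frac{h'(z)^2}{q(h(z))}=\frac{d^2}{q(z)}. \]
The integral $I$ of $1/|q|$ over the complex plane is finite and positive. Integrate the absolute values of both sides. Since $h$ covers the plane $d$ times, the result is $dI=d^2I$, which is impossible.
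\end{proof}

\begin{theorem}[Necessary and sufficient condition for equal counts]
\label{thm:equal}
A data set with equal counts is analytically solvable if and only if $n\le5$ or it is a tangent data set. If $n\geq33$ and it is not a tangent data set, then $G$ contains the alternating group $A_{n-1}$. In that case Equation~\ref{eq:hc} cannot be solved over $\C(c)$ by any sequence of radicals and of equations of degree less than $n-1$.
\end{theorem}

\begin{proof}
Sufficiency follows from the formulas for degree at most four and from Lemma~\ref{lem:tangent}. Let $n\geq6$ for a data set that is not tangent. Then $h$ is indecomposable by Lemma~\ref{lem:indec}. If $G$ were solvable, $h$ would be of type (B) or (C), and these are excluded by Lemmas~\ref{lem:tangent} and \ref{lem:dihedral}.

For the second statement, take a real base point. Its preimages are real, so a loop and its mirror image induce the same permutation. Thus $G$ is generated by the loops around the critical values of one half--plane, whose product is a $d$--cycle and whose total ramification is $d-1$. By Riemann's existence theorem, $G$ is also the group of a polynomial of degree $d$. M\"uller's classification \cite{muller} implies that an indecomposable complex polynomial of degree $d>31$ has a cyclic, dihedral, alternating or symmetric group. Since $G$ is primitive and not solvable, it contains $A_d$.

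The composition factors that arise from radicals and from equations of degree less than $d$ are cyclic or have order at most $(d-1)!$. They cannot include $A_d$.
\end{proof}

\begin{corollary}[Bins on a uniform grid]
No data set with equal counts and $n\geq7$ positions on a uniform grid is analytically solvable.
\end{corollary}

\begin{proof}
Cross--ratios are preserved by the change of variable from $z$ to $w$. Four consecutive positions of a tangent data set therefore satisfy
\[ \frac{(x_3-x_1)(x_4-x_2)}{(x_2-x_1)(x_4-x_3)}=\frac{\sin^2(2\pi/n)}{\sin^2(\pi/n)}=2+2\cos\frac{2\pi}{n}. \]
On a grid, the left--hand side is rational. For $n\geq7$, the right--hand side is an algebraic integer strictly between $3$ and $4$, and so it is irrational.
\end{proof}

\begin{example}[Six counts on a grid with an analytical solution]
The number seven cannot be lowered. The points $t=-1,0,\frac12,1,2,\infty$ are the values of $\frac12+\frac{\sqrt3}{2}\tan(\pi j/6)$. Real M\"obius maps preserve configurations of this kind, and $t\mapsto60/(3-t)$ carries this one to
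\[ 0,\ 15,\ 20,\ 24,\ 30,\ 60. \]
With one count at each position, the likelihood equation is a quintic. For every range it is solved by Equation~\ref{eq:explicit}, with $\alpha=150/7$, $\beta=30\sqrt3/7$ and $\tan\theta_0=-\alpha/\beta$.
\end{example}

\section{Data with arbitrary counts}
\label{sec:unequal}

The classification of Theorem~\ref{thm:equal} does not carry over unchanged to unequal counts.

\begin{example}[Nine bins solved by three square roots]
\label{ex:nine}
Place 14 counts at $0$, one count at each of $\pm\sqrt2$, and two counts at each of the six real zeros of $x^6-6x^4+5x^2-1$. Then $M=28$, and Equation~\ref{eq:h} gives
\[ h(z)=\frac{z(z^6-4z^4+4z^2-1)}{z^8-7z^6+13z^4-7z^2+1}=\varphi(\varphi(\varphi(z))),\qquad \varphi(z)=\frac{z}{z^2-1}. \]
\end{example}

This section shows that there are no large examples of this kind at a low counting rate. The first argument applies when one value of the count dominates, and the second when two values both occur often.

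\subsection{Data with one dominant count}

\begin{lemma}[Bound on the number of equal counts]
\label{lem:dominant}
Suppose that a data set is analytically solvable and not tangent, and that all but $j$ of its bins have the same count $y$. Then $d\leq8(j+3)$.
\end{lemma}

\begin{proof}
If $h$ is totally ramified over some value, then $j\geq n-2$ by Lemma~\ref{lem:tangent}, and the bound holds. Assume from now on that it is not. The idea is to derive a differential equation for $h$ whose size is controlled by $j$, and to show that such an equation allows little ramification.

(a) \emph{An auxiliary curve.} Let $\varphi_1$ be the innermost factor in Lemma~\ref{lem:factors}. Let $X$ be the compact Riemann surface of a component of the curve $\varphi_1(z)=\varphi_1(\hat z)$ other than the diagonal. It corresponds to an orbit of the group of $\varphi_1$ on ordered pairs of distinct preimages. The functions $z$ and $\hat z$ have the same degree $s$ on $X$, the length of an orbit of a point stabilizer. For each of the types (A), (B), (C), one has $s\leq3$. As a curve of bidegree $(s,s)$, $X$ has genus at most $(s-1)^2$. On $X$, write $h$ for the common value $h(z)=h(\hat z)$.

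(b) \emph{The differential equation.} Write $S=yP'/P+\rho$, where $\rho(z)=\sum(y_i-y)/(z-x_i)$ has $j$ poles. The identities $S=M/(z-h)$ and $MP=B\cdot(z-h)$ give
\[ \frac{(M-y)\,\dd z+y\,\dd h}{z-h}=y\,\dd\log B(z)+\rho(z)\,\dd z . \]
Subtract the same identity at $\hat z$. The right--hand side becomes
\[ \omega=y\,\dd\log\frac{B(z)}{B(\hat z)}+\rho(z)\,\dd z-\rho(\hat z)\,\dd\hat z . \]
On $X$ one has $B(z)/B(\hat z)=A(z)/A(\hat z)$. Since $A$ and $B$ have no common zero, this ratio has no zero or pole where $z$ and $\hat z$ are finite. Therefore $\omega$ has only simple poles, at points where $z$ or $\hat z$ is infinite or is a pole of $\rho$. There are at most $2s(j+1)$ such points. Clearing denominators leads to
\begin{equation}
y(\hat z-z)\,\dd h=\Theta(h),
\label{eq:riccati}
\end{equation}
where
\[ \Theta(t)=(z-t)(\hat z-t)\,\omega-(M-y)\big((\hat z-t)\,\dd z-(z-t)\,\dd\hat z\big). \]

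Let $\sigma$ be a critical value with at most $3d/4$ preimages. At a point of $X$ where $h=\sigma$, both $z$ and $\hat z$ are finite and non--real. The coefficients of the quadratic $\Theta(t)$ are therefore holomorphic there.

(c) \emph{The differential $\Theta(\sigma)$ is not identically zero.} If it were, Equation~\ref{eq:riccati} would make $(\hat z-z)\,\dd h/(h-\sigma)$ holomorphic at every point where $h=\sigma$. This forces $\hat z=z$ at all such points.

Take any $z_0$ with $h(z_0)=\sigma$, and let $v$ approach $\varphi_1(z_0)$. Join two preimages of $v$ under $\varphi_1$ when they form a point of $X$. This graph is connected, because its components are blocks of a primitive group. Joined preimages have the same limit, so all preimages tend to $z_0$. Thus $\varphi_1$ is totally ramified over $\varphi_1(z_0)$. By Property~\ref{prop:real}, a half--plane contains at most one such point $z_0$. Hence $h$ is totally ramified over $\sigma$, contrary to the assumption.

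(d) \emph{Counting zeros.} One has
\[ \Theta(\sigma)=(z-\sigma)(\hat z-\sigma)\left(\omega-(M-y)\,\dd\log\frac{z-\sigma}{\hat z-\sigma}\right). \]
The factor in front has poles of total order $2s$, and it cancels the poles of the second factor at $z=\sigma$ and $\hat z=\sigma$. So $\Theta(\sigma)$ has at most $2s+2s(j+1)$ poles, counted with multiplicity. Its number of zeros is then at most
\[ 2(s-1)^2-2+2s(j+2)=2s(j+s). \]
On the other hand, where $h-\sigma$ vanishes to order $\mu$, Equation~\ref{eq:riccati} shows that $\Theta(\sigma)$ vanishes to order at least $\mu-1$. The orders $\mu$ sum to $sd$, over at most $3sd/4$ points. Therefore $sd/4\leq2s(j+s)$, and $d\leq8(j+3)$.
\end{proof}

\subsection{Data with two frequent counts}

\begin{definition}[Frequent count]
A value $y$ is \emph{frequent} if more than $1+3\log_2d$ bins contain exactly $y$ counts.
\end{definition}

For analytically solvable data, assign to each factor $\varphi_i$ of Lemma~\ref{lem:factors} an integer $E_i$. It is $2$, $6$, $12$ for degree $2$, $3$, $4$, and it is $2e$ for prime degree $e\geq5$. In all cases $E_i\leq(\deg\varphi_i)^{9/5}$, so that
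\begin{equation}
E=\prod_{i=1}^kE_i\leq d^{9/5}.
\label{eq:E}
\end{equation}

The argument now uses the fact that counts are integers. If a prime $p$ divides the numerator of $M/y-1$, the bins with $y$ counts are $p$--adically attracting fixed points of $h$. A sufficiently attracting fixed point attracts a critical value \cite{BIJL}; see \cite{RL} for a sharpening of the threshold. What is needed here is a threshold in terms of the factors $\varphi_i$, and a complete proof is given for that version.

Fix a prime $p$, and identify $\C$ as an abstract field with $\C_p$, the completed algebraic closure of $\Q_p$. In the next two proofs, $|\cdot|$ is the $p$--adic absolute value. The \emph{Gauss norm} of a polynomial is the largest absolute value of its coefficients, and it extends multiplicatively to rational functions.

\begin{lemma}[Bound on logarithmic derivatives]
\label{lem:gauss}
Suppose that $G$ is solvable, and allow $h$ to be conjugated by any M\"obius map. Put $v=h(z)$, and let $\|\cdot\|$ be any extension to $\C_p(z)$ of the Gauss norm of $\C_p(v)$. Then, for every $b\in\C_p$,
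\[ \left\|\frac{1}{(z-b)h'(z)}\right\|\leq\frac1{|E|}. \]
\end{lemma}

\begin{proof}
Absorb the conjugation into the first and last factors. Put $z_0=z$ and $z_i=\varphi_i(z_{i-1})$. The residue field of each $\C_p(z_i)$ is transcendental over that of $\C_p$. Since $\C_p$ is algebraically closed, the norm on $\C_p(z_i)$ is therefore the Gauss norm in some affine coordinate $t_i$, and one may take $t_k=v$.

Write $t_i=\phi(t_{i-1})$. The reduction of $\phi$ is a non--constant rational function, whose degree $m$ is the residue degree of the extension. Thus $m\leq\deg\varphi_i$. Also $m$ divides the degree of the Galois closure, which is the order of the group of $\varphi_i$. In all cases $m$ divides $E_i$.

It is claimed that $\|\phi'\|\geq|m|$. After subtracting a constant of absolute value at most one, all $m$ zeros of the reduction of $\phi$ are finite. Their multiplicities sum to $m$, so one of the multiplicities $\mu$ has $|\mu|\geq|m|$. Translate that zero to the origin. The number of zeros minus the number of poles of $\phi$ in $|t|<1$ is then $\mu$. This is the coefficient of $1/t$ in the Laurent series of $\phi'/\phi$ on a thin annulus $1-\varepsilon<|t|<1$. Letting the radius tend to one gives $\|\phi'/\phi\|\geq|\mu|$, and the claim follows because $\|\phi\|=1$.

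By the chain rule, $\|\dd v/\dd t_0\|\geq|E|$. Also $\|\dd\log(z-b)/\dd t_0\|\leq1$, since this derivative has the form $1/(t_0-b_0)$. The function in the statement is the quotient of the second derivative by the first.
\end{proof}

\begin{lemma}[Divisibility condition for frequent counts]
\label{lem:frequent}
If a data set is analytically solvable and $y$ is frequent, then the numerator of $M/y-1$, in lowest terms, divides $E$.
\end{lemma}

\begin{proof}
Otherwise there is a prime $p$ for which $\kappa=1-M/y$ satisfies $0<|\kappa|<|E|$. Conjugate $h$ so that one of its fixed points is at infinity. It will be shown that every finite fixed point $x$ with $h'(x)=\kappa$ is the limit of the iterates of some critical value. Different fixed points need different critical values, so at most $1+3\log_2d$ bins can have the count $y$. This contradicts the assumption that $y$ is frequent.

There is nothing to prove if $x$ is a critical value. Otherwise, choose an affine coordinate in which $x=0$ and the nearest finite critical value has absolute value one. Let $b$ be any finite point with $|h(b)|\geq1$ or $h(b)=\infty$, and put
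\[ \psi(z)=\frac{1}{(z-b)h'(z)}. \]
The poles of $\psi$ are among $b$, $\infty$ and the critical points. None of these is mapped by $h$ into the open unit disc. Therefore the characteristic polynomial
\[ T^d+r_1(v)T^{d-1}+\dots+r_d(v) \]
of $\psi$ over $\C_p(v)$ has coefficients without poles in $|v|<1$.

By Lemma~\ref{lem:gauss}, all of its roots have norm at most $1/|E|$, so $\|r_l\|\leq|E|^{-l}$. The value at $0$ of a rational function without poles in the open unit disc is bounded by its Gauss norm. Hence $|r_l(0)|\leq|E|^{-l}$. The number $\psi(0)=-1/(b\kappa)$ is a root of the polynomial at $v=0$, and so $|\psi(0)|\leq1/|E|$. In other words,
\[ |b|\geq|E|/|\kappa|>1 . \]

This shows that $h$ maps the disc $|z|<|E|/|\kappa|$ into the open unit disc. By the ultrametric Schwarz lemma, $|h(z)|\leq|z|\,|\kappa|/|E|$ on that disc. The disc contains a critical value, whose iterates therefore tend to $0$.
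\end{proof}

\subsection{Lower bound on the number of counts}

\begin{theorem}[Necessary conditions for arbitrary counts]
\label{thm:main}
Every analytically solvable data set that is not a tangent data set has the following properties.
\begin{itemize}
\item[(a)] At most $(7n+25)/8$ bins have the same count.
\item[(b)] Any two frequent counts $y<y'$ satisfy
\[ \left(\frac My-1\right)\left(\frac M{y'}-1\right)\leq(y'-y)\,(n-1)^{9/5}. \]
\item[(c)] The total number of counts is $M\geq n^{6/5}/2000$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:dominant} gives $j\geq(n-25)/8$.

(b) Let $u$ and $u'$ be the numerators of $M/y-1$ and $M/y'-1$. They divide $M-y$ and $M-y'$ respectively, so their greatest common divisor is at most $y'-y$. By Lemma~\ref{lem:frequent}, their least common multiple is at most $E$. Thus $uu'\leq(y'-y)E$, and Equation~\ref{eq:E} applies.

(c) Let $m=M/n$, and suppose that $m<n^{1/5}/2000$. Since $m\geq1$, this requires $n>2000^5$. Fewer than $n/10$ bins have more than $10m$ counts. The values up to $10m$ that are not frequent account for at most $10m(1+3\log_2n)<n/100$ bins. Therefore more than $0.89\,n$ bins have a frequent count not exceeding $10m$.

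Since $0.89\,n>(7n+25)/8$, part (a) shows that two different such counts occur. Part (b) then gives
\[ \frac{n^2}{200}\leq\left(\frac n{10}-1\right)^2\leq10\,m\,n^{9/5}, \]
which contradicts the assumption on $m$.
\end{proof}

\begin{corollary}[Single and double counts]
\label{cor:onetwo}
If the counts $1$ and $2$ are both frequent, the data set is not analytically solvable, whatever its positions and its other counts.
\end{corollary}

\begin{proof}
The double counts ensure that $M-2>d+3\log_2d$. For solvable data, Theorem~\ref{thm:main}(b) would then give
\[ (d+3\log_2d)^2<(M-1)(M-2)\leq2d^{9/5}. \]
For $d\geq32$ this fails because $d^{1/5}\geq2$. For $2\leq d\leq32$, concavity gives $3\log_2d\geq15d/32$, and it fails because $(47/32)^2>2$.
\end{proof}

\begin{corollary}[Poisson data at a fixed counting rate]
Let $N$ bins at arbitrary distinct positions have independent Poisson counts, with means in a fixed interval $[\mu_-,\mu_+]\subset(0,\infty)$. There is a $\gamma>0$ such that, for large $N$, the data are analytically solvable with probability at most $2e^{-\gamma N}$.
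\end{corollary}

\begin{proof}
In every bin, each of the counts $1$ and $2$ has probability at least some $\delta>0$. By Hoeffding's inequality, both occur at least $\delta N/2$ times, except with probability at most $2e^{-\delta^2N/2}$. For large $N$, Corollary~\ref{cor:onetwo} applies.
\end{proof}

The criteria can be collected in a short procedure.

\begin{remark}[Procedure to test a data set for an analytical solution]
\mbox{}
\begin{enumerate}
\item If $n\leq5$, the formulas for equations of degree at most four apply.
\item If $n\geq6$ and the counts are equal, check for tangent spacing. If it holds, use Equation~\ref{eq:explicit}. If not, there is no analytical solution.
\item If the counts are not all equal, check conditions (a) and (b) of Theorem~\ref{thm:main}, which involve only the histogram of the counts. If either fails, there is no analytical solution. If both hold, the test is inconclusive.
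\end{enumerate}
For example, among $n=100$ occupied bins with counts that are not all equal, it is enough to find 91 with the same count, or 21 with one count and 21 with two.
\end{remark}

\section{Discussion and conclusions}
\label{sec:discussion}

This paper has shown that the numerical step in the method of \cite{BS} cannot be replaced by radicals for large low--count data sets, even with a formula designed for one data set alone. For equal counts, including all unbinned lists of distinct events, the exceptions are known completely: they are the data with at most five occupied bins and the tangent data sets. For arbitrary counts with a bounded mean per occupied bin, the tangent data sets are the only exceptions once $n$ is large enough.

The results concern formulas that are valid on an interval of $c$. They do not exclude a simple solution at an isolated value, and no such statement is possible, since a real number $z$ solves the problem with $c=h(z)$. For rational positions these coincidences are rare. If $G$ is not solvable, Hilbert's irreducibility theorem \cite[Chapter 3]{serre} shows that Equation~\ref{eq:hc} remains irreducible over $\Q$, with a non--solvable group, for all but $O(T)$ of the rational $c$ with numerator and denominator bounded by $T$. Any fixed interval contains of order $T^2$ such rationals. For almost all of them, the solutions are therefore not expressible by radicals even as numbers.

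Part (c) of Theorem~\ref{thm:main} has content only for very large $n$, and its exponent $6/5$ is not claimed to be optimal. Example~\ref{ex:nine} shows that solvable data with unequal counts exist beyond $n=5$. Whether they exist for arbitrarily large $n$, necessarily with an unbounded mean count, remains open.

\end{document}
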